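# One Round per Level: The Interaction Needed to Learn Decision Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision list can be learned by finding the rules that are safe to apply, setting aside the examples they label, and repeating on the rest. With statistical queries, local privacy or one-bit messages, each repetition costs a round of interaction. Daniely and Feldman (2019) showed that one round is not enough and left open whether two suffice. We prove that no constant number of rounds suffices, and that the greedy procedure is exactly round-optimal for lists with few levels.

For every fixed $L\ge2$, lists with $L$ levels on $n$ variables can be learned in $L$ rounds at polynomial cost. In $L-1$ rounds, even error $0.49$ costs $\exp(n^{\Omega_L(1)})$. For learners whose cost is polynomial in $n$ and $1/\epsilon$, exactly $L$ rounds are needed for all $L$ up to a constant times $\log n$. The bounds allow arbitrary hypotheses and unlimited computation. We also show that a polynomial-cost learner for all decision lists with polylogarithmically many rounds would imply a nearly linear Arthur–Merlin communication lower bound for inner product.

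## 1 Introduction

In many learning systems the server never sees the training examples. It sends questions to the users who hold them and receives noisy or very short answers. Each batch of questions that depends on earlier answers requires another exchange over the network. The number of these rounds is therefore a basic resource, alongside the number of users.

Decision lists (Rivest, 1987) are among the simplest classes whose standard learning algorithm is sequential. The algorithm looks for literals on which the label is constant. It labels the examples that satisfy them, removes those examples, and looks again. A rule deep in the list becomes recognizable only after the rules above it have been removed.

Daniely and Feldman (2019) proved that some interaction is unavoidable: a non-interactive locally private learner for decision lists needs $2^{\Omega(n^{1/3})}$ examples. They noted that their result does not exclude a two-round algorithm, and asked for bounds against several rounds. Dagan and Feldman (2020) raised the question again.

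> **Goal.** Decide whether decision lists can be learned efficiently in a constant number of rounds, and whether any learner can use fewer rounds than the greedy one.

**Our Contributions.** Call a run of consecutive rules with the same output a *level*.

- We prove an **exact round hierarchy**. For fixed $L$, lists with $L$ levels are efficiently learnable in $L$ rounds. With one round fewer, even weak learning has stretched-exponential cost (Theorem 3.1).
- We prove that polynomial-cost learners need **exactly $L$ rounds for all $L\le c\log n$**, where $c>0$ depends on the degree of the polynomial. General decision lists therefore need $\Omega(\log n)$ rounds (Theorem 3.2 and Corollary 3.3).
- We show that a matching upper bound for general lists would imply a strong **Arthur–Merlin communication lower bound** (Proposition 3.4).

The proofs rest on **two observations**. First, one level can conceal the next. Whenever the next level would give the wrong label, we switch on the earlier level, in a way that cannot be detected without knowing its variables. Second, a disjunction of disjunctions is still a disjunction. A single level can therefore carry many nested layers of concealment, and a learner can remove only one layer per round.

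## 2 Level-by-Level Learning Algorithm

We first fix the models and then recall the greedy algorithm. The algorithm is classical and serves as the benchmark for our lower bounds.

### 2.1 Problem Setup

**Notation.** Examples are pairs $(x,y)\in\{0,1\}^n\times\{-1,1\}$, and logarithms have base 2. For a set $S$ of literals, $\mathrm{OR}_S(x)=1$ if $x$ satisfies a literal of $S$, and $\mathrm{OR}_S(x)=0$ otherwise. Let $\sigma_j=(-1)^j$.

An *$L$-level list* is given by possibly empty sets of literals $S_1,\dots,S_L$. It outputs $\sigma_j$ for the least $j$ with $\mathrm{OR}_{S_j}(x)=1$, and outputs $\sigma_{L+1}$ if there is no such $j$. It is *monotone* if no literal is negated. Every decision list is an $L$-level list for some $L\le n+1$.

The error of a classifier $h$ on a distribution $D$ is $\mathrm{err}_D(h)=\Pr_D[h(x)\ne y]$. An algorithm *learns a class to error $\epsilon$* if, for every $D$ whose labels are given by a member of the class, it outputs $h$ with $\mathrm{err}_D(h)\le\epsilon$ with probability at least $2/3$. The output may be any function.

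**Models and Cost.** We consider three kinds of $r$-round learner and give each a *cost* $Q$.

1. *Statistical queries* (Kearns, 1998). In each round the learner submits a batch of functions $\phi$ from examples to $[-1,1]$. It receives each $\mathbb E_D\phi$ with an adversarial error of at most $\tau$. If it makes at most $q$ queries in total, then $Q=q/\tau$.
2. *Local privacy.* Each of $N$ users holds an independent example. In each round the server broadcasts a message and the users reply simultaneously. A reply may depend on the user's example, her private coins and the transcript so far. Changing one example may change the probability of any transcript by a factor of at most $e^\alpha$. Users may speak in every round. Here $Q=rNe^\alpha$.
3. *Limited communication.* The setting is the same, with no privacy requirement. Each user speaks at most once, when the server asks, and sends $b$ bits. Here $Q=rN2^b$.

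Messages come from countable sets. Computation is free in all three models.

**Algorithm 1: Level-by-level learning**

**Input:** number of levels $L$ and error $\epsilon$. **Output:** an $L$-level list.

1. Set $X_1=\{0,1\}^n$ and $\tau=\epsilon/(4n)$.
2. For $t=1,\dots,L$:
   - For every literal $\ell$ not yet chosen, estimate $\Pr_D[x\in X_t,\ \ell(x)=1,\ y\ne\sigma_t]$ to within $\tau$.
   - Let $\widehat S_t$ consist of the literals whose estimate is at most $\tau$.
   - Set $X_{t+1}=\{x\in X_t:\mathrm{OR}_{\widehat S_t}(x)=0\}$.
3. Return the list $\widehat S_1,\dots,\widehat S_L$.

### 2.2 Description of the algorithm

Algorithm 1 is a batched form of the algorithms of Rivest (1987) and Kearns (1998). In round $t$, the set $X_t$ is the region that is still unlabeled. The algorithm tests all candidate rules on this region, accepts those with negligible error, and removes the points that they cover.

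**Proposition 2.1.** *Algorithm 1 learns $L$-level lists to error $\epsilon$ in $L$ rounds, using at most $2nL$ queries of tolerance $\epsilon/(4n)$. For $\alpha\le1$, it can be run as an $L$-round $\alpha$-locally private protocol with $\mathrm{poly}(n,L,1/\epsilon,1/\alpha)$ users who each send one bit.*

### 2.3 Comparison between One Round and Several Rounds

*One round.* It is enough to find two distributions that a fixed query cannot tell apart. The answers may reveal which variables matter, because the learner has no further round in which to use that knowledge.

*Several rounds.* Placing independent copies of such a construction in successive levels fails. The learner identifies the relevant variables of all copies at once, and then evaluates all of their disjunctions in the second round. The variables of level $j$ must instead remain unknown until round $j$, including to queries that ignore the labels.

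## 3 Theoretical Analysis

Our main result shows that Algorithm 1 cannot be shortened by a single round, even to do slightly better than guessing. All proofs are in Appendix B.

**Theorem 3.1 (Round Hierarchy).** *Let $L\ge2$ and $\eta\in(0,1/2)$, and suppose that*
$$k:=\Big\lfloor \frac{\sqrt\eta}{5L}\; n^{1/2^{L+1}}\Big\rfloor\ge1 .$$
*In each of the three models, a learner that learns monotone $L$-level lists on $n$ variables to error $1/2-\eta$ in fewer than $L$ rounds has cost*
$$Q\ \ge\ \frac{2^{k/2}}{3n}-\frac2\eta .$$

**Discussion.** Fix $\eta$. For each constant $r$, learning decision lists in $r$ rounds costs $\exp(\Omega(n^{1/2^{r+2}}))$. In particular, two rounds cost $\exp(\Omega(n^{1/16}))$. By Proposition 2.1, the hard class becomes easy with one more round. The bound remains superpolynomial for all $L\le\log\log n-\log\log\log n-2$, since in this range $k=\Omega(\log^2n/\log\log n)$.

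In the hard distribution, the variables available to level $j$ are the leaves of a tree of height $j$. Each internal node has a secret key that marks some of its children. The level consists of the leaves reached from the root through marked children. We show that the answers in round $t$ can be simulated from the keys at heights at most $t$. After $L-1$ rounds, the learner is still missing the key at the root of the last tree. Without it, the label looks almost independent of $x$.

### 3.1 Small-Error Setting

A polynomial learner must handle small values of $\epsilon$ as well. The hard distribution can then afford to lose most of its mass at each level, which allows many more levels.

**Theorem 3.2 (Rounds versus Accuracy).** *Let $n$ exceed an absolute constant, and let $2\le L\le\frac18\log n$ and $1\le k\le n^{1/4}$ be integers. In each of the three models, a learner that learns monotone $L$-level lists on $n$ variables to error $2^{-kL-2}$ in fewer than $L$ rounds has cost at least $n^{k/4}$.*

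**Corollary 3.3 (Polynomial Learners).** *Fix an integer $C\ge1$, and let $n$ be large enough. For every $2\le L\le(\log n)/(8C)$ there is an $\epsilon\ge n^{-3}$ such that learning $L$-level lists to error $\epsilon$ at cost at most $(n/\epsilon)^C$ requires $L$ rounds. Hence every polynomial-cost learner for decision lists uses $\Omega(\log n)$ rounds in the worst case.*

**Tightness of the Bounds.** In the ranges above, the number of rounds is determined exactly. For lists with an unrestricted number of levels, we do not close the gap between $\Omega(\log n)$ and $O(n)$. The next result identifies an obstacle to closing it from above.

An *Arthur–Merlin protocol of cost $a$* for a two-party Boolean function is a distribution over collections of at most $2^a$ combinatorial rectangles. Every 1-input must always be covered, and every 0-input must be covered with probability at most $1/2$. Let $\mathrm{IP}_m(u,v)=\langle u,v\rangle \bmod 2$ for $u,v\in\{0,1\}^m$.

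**Proposition 3.4.** *Suppose that, in one of the three models, all decision lists can be learned to error $0.4$ in $\log^{O(1)}n$ rounds at cost $n^{O(1)}$. Then every Arthur–Merlin protocol for $\mathrm{IP}_m$ has cost $\Omega(m/\log m)$.*

To our knowledge, no superlogarithmic Arthur–Merlin lower bound is known for an explicit function. See Babai et al. (1986) and Göös et al. (2016) for this problem.

## 4 Related Works

Kasiviswanathan et al. (2011) related local privacy to statistical queries. They separated adaptive from non-adaptive learning using masked parity, where one part of the target is the key to the other. Our hard distributions follow this idea of keys that are released in order. Joseph et al. (2020) used pointer chasing to separate $r$ from $r+1$ rounds of sequentially interactive local privacy. Both problems were built for the separation, whereas our hierarchy lies inside a standard concept class.

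The closest work is that of Daniely and Feldman (2019), whose one-round bound for decision lists comes from margin complexity. It also covers learners whose label-independent queries are adaptive. Dagan and Feldman (2020) proved a one-round bound for large-margin halfspaces, using nearly separable distributions with nearly matching moments. Our basic gadget plays the same role for disjunctions. Neither paper gives a bound against two rounds of labeled queries.

The basic gadget combines two known tools. Its moment-matching pair is a rescaled form of the dual polynomial for OR of Špalek (2008), read as a pair of distributions as in Bogdanov et al. (2016). Its random key comes from the pattern matrix method of Sherstov (2011). Composing dual polynomials is a standard way to amplify degree (see Bun and Thaler, 2022). We compose independently keyed gadgets in order to gain rounds.

Theorem 3.2 uses the hardness of parities for statistical queries (Blum et al., 1994) and the correlation between a short disjunction and a parity. That correlation also underlies lower bounds of Luby and Veličković (1996) for bounded independence and of Feldman (2012) for agnostic learning. The new ingredients here are the rule by which each level conceals the next, the nested keys, and their round-by-round analysis.

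## 5 Conclusion and Future Work

Decision lists cannot be learned efficiently in a constant number of rounds from statistical queries, locally private messages or short messages. For lists with up to logarithmically many levels, the greedy algorithm uses the fewest rounds possible at polynomial cost. The round complexity of unrestricted lists remains open. At constant error, it is also open whether our $\Omega(\log\log n)$ bound can be raised to $\Omega(\log n)$.

# Supplementary Material

Appendix A defines the objects common to all of the lower bounds. Appendix B proves Theorem 3.1, then its supporting lemmas, and then the remaining results.

## A Definitions and Notation

**Definition A.1 (Encoder).** An *encoder* on a block of Boolean variables consists of a subset $S$ of the block and two distributions $\mathrm{Enc}(0)$ and $\mathrm{Enc}(1)$ on assignments to the block. We require that $\mathrm{OR}_S=1$ always holds under $\mathrm{Enc}(1)$. The *false-positive rate* is $\Pr_{\mathrm{Enc}(0)}[\mathrm{OR}_S=1]$, and it must be less than 1.

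**Definition A.2 (Chain).** Take encoders $(S_j,\mathrm{Enc}_j)$ for $j=1,\dots,L$ on disjoint blocks, where $L\ge2$. Their *chain* $D$ is the following distribution on examples.

Draw $y$ uniformly and set $o_{L+1}=1$. For $j=L,L-1,\dots,1$, let
$$b_j=\mathbf 1[\,y=\sigma_j\text{ and }o_{j+1}=1\,],\qquad x_j\sim\mathrm{Enc}_j(b_j),\qquad o_j=\mathrm{OR}_{S_j}(x_j).$$
There is one exception: if $y\ne\sigma_1$, then $x_1$ is drawn from $\mathrm{Enc}_1(0)$ conditioned on $\mathrm{OR}_{S_1}=0$. The example is $((x_1,\dots,x_L),y)$, with all variables outside the blocks set to 0.

The *cut chain* $D^\circ$ is defined in the same way, except that $b_L=0$ always.

**Definition A.3 (Hiding).** Let $\theta=(\theta_1,\dots,\theta_L)$ have independent components. Let $D$ be a distribution on examples determined by $\theta$, and let $D_t$ be one determined by $\theta_1,\dots,\theta_t$ alone. The family $(D;D_1,\dots,D_L)$ is *$\kappa$-hiding* if
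$$\mathbb E_{\theta_t,\dots,\theta_L}\big|\mathbb E_D\phi-\mathbb E_{D_t}\phi\big|\le\kappa$$
for every $t$, every value of $\theta_1,\dots,\theta_{t-1}$, and every function $\phi$ from examples to $[-1,1]$.

**Fourier Notation.** On a Boolean cube, $\chi_I(u)=(-1)^{\sum_{i\in I}u_i}$, and $\hat\phi(I)$ is the uniform average of $\phi\chi_I$. If $|\phi|\le1$, Parseval's identity gives $\sum_I\hat\phi(I)^2\le1$.

## B Proofs

### B.1 Proofs for the Round Hierarchy

The proof of Theorem 3.1 uses three lemmas, which are stated and proved directly after it. Lemma B.1 turns a hiding family into a lower bound. Lemma B.2 gives the properties of chains. Lemma B.3 supplies the gadget.

**Proof of Theorem 3.1.** Put $c=\lceil5L^2/\eta\rceil\le6L^2/\eta$ and $K=ck^2$. The choice of $k$ gives $(4K)^{2^L}\le n$.

*The encoders.* Block $j$ is the set of leaves of a tree of height $j$. Each node at depth $a<j$ carries the gadget of Lemma B.3, with parameters $k$ and $c_a=cK^{2^a-1}$ and with its own independent key. The node has one child for each output bit of the gadget. Thus it has $4m_a$ children, where $m_a=c_ak^2=K^{2^a}$, and its key marks $m_a$ of them.

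Call a node *live* if it is the root or a marked child of a live node. There are $m_0\cdots m_{a-1}=K^{2^a-1}$ live nodes at depth $a$. Let $S_j$ be the set of live leaves. The total number of variables is
$$\sum_{j=1}^L4^jK^{2^j-1}\le(4K)^{2^L}\le n .$$
There are fewer internal nodes than leaves.

To sample from $\mathrm{Enc}_j(b)$, give the bit $b$ to the root. Each internal node, live or not, applies its gadget to its own bit using fresh randomness and passes the output bits to its children.

A node with bit 1 always has a marked child with bit 1. Hence $\mathrm{OR}_{S_j}=1$ under $\mathrm{Enc}_j(1)$. If all live nodes at depth $a$ have bit 0, then some live node at depth $a+1$ has bit 1 with probability at most $K^{2^a-1}\cdot5/c_a=5/c$. So the false-positive rate satisfies $p_j\le5j/c$, and $\sum_jp_j\le\eta$.

Let $D$ be the chain of these encoders.

*The simulating distributions.* The height of a node is its distance from the leaves. Let $\theta_t$ consist of the keys of all nodes of height $t$. These nodes lie in trees $t,\dots,L$.

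To *force* a node means to make it apply its gadget to 0, whatever bit it receives. Let $D_t$ be obtained from the process defining $D$ by forcing all nodes of height $t$. The exception in Definition A.2 is kept. The only node of height $L$ is the root of tree $L$, so $D_L=D^\circ$.

Under $D_t$, the blocks $j\ge t$ are generated using only keys of height at most $t$. A block $j<t$ uses its own keys and the set $S_{j+1}$. Both involve only heights at most $t$. Therefore $D_t$ is determined by $\theta_1,\dots,\theta_t$.

*Hiding.* Fix $t$, the values of $\theta_1,\dots,\theta_{t-1}$, and a function $\phi$. Pass from $D$ to $D_t$ by forcing the nodes of height $t$ one at a time, in increasing order of their tree index.

Consider the step that forces a node $v$ of tree $j$, and fix all keys other than that of $v$. Let $A$ be the event that $v$ receives bit 1. Whether $A$ occurs is decided before the key of $v$ is used. Outside $A$, the two processes are identical. On $A$, the vector $w$ passed to the children of $v$ is drawn from $G(1)$ in one process and from $G(0)$ in the other, where $G$ is the gadget at $v$.

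We claim that on $A$, once $w$ is given, the resulting example does not depend on the key of $v$. The only other role of this key is to help determine $S_j$. It thereby affects $o_j$, and through $o_j$ the bit $b_{j-1}$. There are two cases.

- If $j>t$, all height-$t$ nodes of tree $j-1$ have already been forced. So $b_{j-1}$ has no effect on the example.
- If $j=t$, then $v$ is the root and $A$ implies $y=\sigma_t$. For $t\ge2$, this gives $b_{t-1}=0$ whatever the value of $o_t$. For $t=1$, it means that the exception in Definition A.2 does not apply.

This proves the claim. Let $\tilde\phi(w)$ be the expectation of $\mathbf 1_A\,\phi$ in the process where the output of $v$ is set to $w$. Then $|\tilde\phi|\le1$, and $\tilde\phi$ does not depend on the key of $v$. The step changes the expectation of $\phi$ by $\mathbb E_{G(0)}\tilde\phi-\mathbb E_{G(1)}\tilde\phi$. By Lemma B.3, its absolute value averages to at most $2^{(1-k)/2}$ over the key of $v$.

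There are at most $n$ steps. So the family is $\kappa$-hiding with $\kappa=n2^{(1-k)/2}$.

*Conclusion.* By Lemma B.2, $D$ is labeled by a monotone $L$-level list, and every classifier has error at least $(1-\eta)/2$ on $D_L$. Lemma B.1 with $\epsilon=1/2-\eta$ gives
$$Q\ge\frac2{3\kappa}-\frac2\eta\ge\frac{2^{k/2}}{3n}-\frac2\eta .\qquad\blacksquare$$

**Lemma B.1 (Simulation).** *Let $(D;D_1,\dots,D_L)$ be $\kappa$-hiding. Suppose that for every $\theta$, the distribution $D$ is labeled by a member of a class $\mathcal C$ and every classifier has error at least $\beta$ on $D_L$. In each of the three models, a learner that learns $\mathcal C$ to error $\epsilon<\beta$ in $r<L$ rounds has cost*
$$Q\ge\frac{2}{3\kappa}-\frac1{\beta-\epsilon}.$$

**Proof.** Draw $\theta$ at random. For each model we define an *ideal run* in which round $t$ is answered using $D_t$. The transcript before round $t$ of this run is then independent of $\theta_t,\dots,\theta_L$, given the earlier components.

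In particular, the ideal output $h$ is independent of $\theta_L$, given the earlier components. Apply Definition A.3 with $t=L$ and $\phi=\mathbf 1[h(x)\ne y]$. By Markov's inequality,
$$\Pr[\mathrm{err}_D(h)\le\epsilon]\le\frac{\kappa}{\beta-\epsilon}.$$
We will couple the ideal run with a valid run on $D$ so that they differ with probability at most $Q\kappa$. This gives $2/3\le Q\kappa+\kappa/(\beta-\epsilon)$, which is the lemma.

*Statistical queries.* The ideal run answers a query $\phi$ in round $t$ with $\mathbb E_{D_t}\phi$. The valid oracle gives the same answer if it is within $\tau$ of $\mathbb E_D\phi$, and answers exactly otherwise. By Markov's inequality, each query of the ideal run causes a discrepancy with probability at most $\kappa/\tau$. The total is at most $q\kappa/\tau=Q\kappa$.

*Distributed protocols.* Fix the transcript up to and including the broadcast of round $t$, and fix a user. Let $\Lambda(z)$ be the probability, over her private coins, that she sends her earlier messages in this transcript when she holds the example $z$. Let $\Lambda_m(z)$ be the probability that she sends those messages and then sends $m$. Thus $\sum_m\Lambda_m=\Lambda$.

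The probability of a transcript is a product of one such factor for each user and a data-independent factor for the server. Consequently, given the transcript, the users' next messages are independent, and the server's behavior does not depend on the data. Our user's next message has distribution
$$P_D(m)=\frac{\mathbb E_D\Lambda_m}{\mathbb E_D\Lambda}.$$
In the ideal run, each user who speaks in round $t$ draws her message from $P_{D_t}$ instead. Their total variation distance satisfies
$$\mathrm{TV}(P_D,P_{D_t})\le\frac{\sum_m|\mathbb E_D\Lambda_m-\mathbb E_{D_t}\Lambda_m|}{\min_z\Lambda(z)}.$$
By Definition A.3, its average over $\theta_t,\dots,\theta_L$ is at most $\kappa B$, where
$$B=\frac{\sum_m\max_z\Lambda_m(z)}{\min_z\Lambda(z)}.$$

In the private model, $\Lambda_m(z)\le e^\alpha\Lambda_m(z')$ for all $z,z'$. In particular, $\Lambda$ is positive everywhere along any transcript that can occur. Taking $z'$ to minimize $\Lambda$ gives $B\le e^\alpha$. In the limited-communication model, a user who speaks has not spoken before. So $\Lambda\equiv1$ and $B\le2^b$.

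Couple the two runs optimally at each message, for as long as they agree. Summing over at most $rN$ messages shows that they differ with probability at most $Q\kappa$. $\blacksquare$

**Lemma B.2 (Chains).** *The chain $D$ is labeled by the monotone list $S_1,\dots,S_L$. If the false-positive rates are $p_1,\dots,p_L$, then every classifier has error at least $\frac12\prod_j(1-p_j)$ on $D^\circ$.*

**Proof.** Draw an example from $D$, and let $j\le L+1$ be least with $o_j=1$. The list outputs $\sigma_j$. Suppose that $y\ne\sigma_j$. If $j=1$, the exception in Definition A.2 gives $o_1=0$, a contradiction. If $j\ge2$, then $y=\sigma_{j-1}$, so $b_{j-1}=1$ and $o_{j-1}=1$. This contradicts the choice of $j$.

Now let $x$ satisfy $\mathrm{OR}_{S_j}(x_j)=0$ for all $j$. When $D^\circ$ generates such an $x$, every $b_j$ is 0. The conditioning in the exception can only increase the probability of $x_1$. Hence, for both labels $y$,
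$$D^\circ(x,y)\ge\frac12\prod_j\mathrm{Enc}_j(0)(x_j).$$
A classifier is wrong on one of the two labels at each such $x$. Summing over these $x$ gives the bound. $\blacksquare$

**Lemma B.3 (Gadget).** *Let $k\ge1$ and $c\ge2$ be integers, and let $m=ck^2$. There is a random key that determines two distributions $G(0),G(1)$ on $\{0,1\}^{4m}$ and a set of $m$ marked coordinates, with the following properties.*

1. *For every key, some marked coordinate is always 1 under $G(1)$.*
2. *For every key, all marked coordinates are 0 with probability at least $1-5/c$ under $G(0)$.*
3. *For every fixed $\phi:\{0,1\}^{4m}\to[-1,1]$, we have $\mathbb E_{\rm key}|\mathbb E_{G(0)}\phi-\mathbb E_{G(1)}\phi|\le2^{(1-k)/2}$.*

**Proof.** *Matching moments.* Let $W=\{0,1\}\cup\{ci^2:1\le i\le k\}$. For $w\in W$, put
$$\lambda_w=\prod_{w'\in W\setminus\{w\}}\frac1{w'-w}.$$
Since $|W|=k+2$, Lagrange interpolation gives $\sum_w\lambda_wP(w)=0$ for every polynomial $P$ of degree at most $k$. In particular, the positive and negative parts of $\lambda$ have equal mass. Normalize them to distributions $\nu_0$ and $\nu_1$, respectively.

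The signs of $\lambda$ alternate along $W$, starting with $\lambda_0>0$. So $\nu_1(0)=0$, and $\nu_0$ is supported on 0 and the points $ci^2$ with $i$ odd. The identity
$$\prod_{1\le i'\le k,\ i'\ne i}|i'^2-i^2|=\frac{(k+i)!\,(k-i)!}{2i^2}$$
gives
$$\frac{|\lambda_{ci^2}|}{\lambda_0}=\frac{2\,(k!)^2}{(ci^2-1)(k+i)!\,(k-i)!}\le\frac4{ci^2}.$$
Summing over odd $i$ yields $1-\nu_0(0)\le\pi^2/(2c)<5/c$.

Let $\mu_b$ be the distribution on $\{0,1\}^m$ that draws a weight from $\nu_b$ and then a uniform vector of that Hamming weight. The average of $\chi_I$ over vectors of weight $w$ is a polynomial in $w$ of degree at most $|I|$. Hence
$$\delta_I:=\mathbb E_{\mu_0}\chi_I-\mathbb E_{\mu_1}\chi_I$$
vanishes for $|I|\le k$. For every $I$ we have $|\delta_I|\le2$.

*The key.* The key is a uniform pair $(a,s)\in\{1,2\}^m\times\{0,1\}^m$. To sample from $G(b)$, draw $u\sim\mu_b$. Form $g\in\{0,1\}^{m\times2}$ by setting $g_{i,a_i}=u_i\oplus s_i$ and filling the other entries with independent uniform bits. Output the $4m$ bits $g_{i,a'}\oplus s'$, indexed by the triples $(i,a',s')$.

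The marked coordinates are $(i,a_i,s_i)$, and their values are the bits $u_i$. This proves the first two properties.

*The third property.* View $\phi$ as a function of $g$, and put $T_a(I)=\{(i,a_i):i\in I\}$. Every character that involves an unselected entry has mean zero. Therefore
$$\Delta:=\mathbb E_{G(0)}\phi-\mathbb E_{G(1)}\phi=\sum_{|I|>k}\hat\phi(T_a(I))\,\chi_I(s)\,\delta_I .$$
Averaging $\Delta^2$ over $s$ removes the cross terms. A given set $T$ can equal $T_a(I)$ for only one $I$, and does so with probability at most $2^{-|T|}$. Thus
$$\mathbb E_{a,s}\Delta^2\le4\sum_{|T|>k}2^{-|T|}\hat\phi(T)^2\le2^{1-k}.$$
The Cauchy–Schwarz inequality completes the proof. $\blacksquare$

### B.2 Proofs for the Small-Error Setting

This subsection and the next use encoders that look like one fixed distribution when the key is unknown. Lemma B.4, at the end of this subsection, gives the lower bound for such encoders.

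**Proof of Theorem 3.2.** Let $M=\lfloor n/(kL)\rfloor$, so that $M\ge n^{2/3}$ for large $n$. A block consists of $k$ groups of $M$ variables. The key is a uniformly random set $S$ containing one variable from each group.

Let $\mathrm{Enc}(0)=U$ be the uniform distribution on the block. Let $\mathrm{Enc}(1)$ be uniform conditioned on odd parity on $S$. Odd parity implies $\mathrm{OR}_S=1$, and the false-positive rate is $1-2^{-k}$.

The density of $\mathrm{Enc}(1)$ with respect to $U$ is $1-\chi_S$. There are $M^k$ keys, so Parseval's identity gives
$$\mathbb E_S\big|\mathbb E_{\mathrm{Enc}(1)}\phi-\mathbb E_U\phi\big|=\mathbb E_S|\hat\phi(S)|\le M^{-k/2}.$$
Apply Lemma B.4 with $\beta=2^{-kL-1}$ and $\epsilon=2^{-kL-2}$. For large $n$,
$$Q\ge\frac{M^{k/2}}{3L}-2^{kL+2}\ge\frac{n^{k/3}}{3L}-4n^{k/8}\ge n^{k/4}.\qquad\blacksquare$$

**Proof of Corollary 3.3.** Take $k=17C$ and $\epsilon=2^{-kL-2}$. Then $\epsilon\ge n^{-17/8}/4\ge n^{-3}$, and
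$$(n/\epsilon)^C=(4n)^C\,2^{CkL}\le n^{2C+k/8}<n^{k/4}.$$
Theorem 3.2 therefore excludes fewer than $L$ rounds. For the last statement, take $L=\lfloor(\log n)/(8C)\rfloor$. $\blacksquare$

**Lemma B.4.** *Consider a randomly keyed encoder on $n_0$ variables whose false-positive rate is at most $p<1$ for every key. Suppose that a fixed distribution $U$ satisfies*
$$\mathbb E_{\rm key}\big|\mathbb E_{\mathrm{Enc}(b)}\phi-\mathbb E_U\phi\big|\le\kappa_0$$
*for both $b\in\{0,1\}$ and all $|\phi|\le1$. Let $L\ge2$, $n\ge Ln_0$ and $\beta=\frac12(1-p)^L$. Learning monotone $L$-level lists on $n$ variables to error $\epsilon<\beta$ in fewer than $L$ rounds has cost*
$$Q\ge\frac1{3L\kappa_0}-\frac1{\beta-\epsilon}.$$

**Proof.** Let $D$ be the chain of $L$ copies of the encoder, with independent keys $\theta_1,\dots,\theta_L$. Define $D_t$ by drawing the blocks $j>t$ from $U$, setting $b_t=0$, and otherwise following Definition A.2. Then $D_t$ is determined by $\theta_1,\dots,\theta_t$, and $D_L=D^\circ$.

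To pass from $D$ to $D_t$, first set $b_t=0$. This changes the process only on the event that $b_t$ was 1. On that event $y=\sigma_t$, so the earlier blocks do not depend on $o_t$, and the exception in Definition A.2 does not apply to block $t$. With the other keys fixed, the change in the expectation of $\phi$ is therefore $\mathbb E_{\mathrm{Enc}_t(0)}\tilde\phi-\mathbb E_{\mathrm{Enc}_t(1)}\tilde\phi$, for some $|\tilde\phi|\le1$ that does not depend on $\theta_t$. Its average absolute value is at most $2\kappa_0$.

Next, for $j=t+1,\dots,L$ in order, replace block $j$ by a draw from $U$. At this point no other block depends on $x_j$ or $\theta_j$, and $b_j$ is generated without $\theta_j$. Splitting according to the two values of $b_j$ bounds the average absolute change by $2\kappa_0$.

The family is thus $2L\kappa_0$-hiding. Apply Lemmas B.1 and B.2. $\blacksquare$

### B.3 The Arthur–Merlin Consequence

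**Proof of Proposition 3.4.** Suppose that $\mathrm{IP}_m$ has a protocol of cost $a$. Fix $L\ge2$ and put $h=\lceil\log(20L)\rceil$.

Intersect the covered sets of $h$ independent draws from the protocol. The result is a union of at most $2^{ah}$ rectangles. By averaging, we can fix the draws so that the resulting rectangles $A_i\times B_i$ cover all 1-inputs and at most a $2^{-h}$ fraction of the 0-inputs $(u,v)$ with $v\ne0$.

By Markov's inequality, at least half of the nonzero $v$ have at most a $2^{1-h}\le1/(10L)$ fraction of their 0-inputs covered. Let $V$ be the set of these $v$. Then $|V|\ge2^{m-2}$.

Define an encoder with one variable for each rectangle. The key is a uniform $v\in V$, and $S=\{i:v\in B_i\}$. To encode $b$, draw $u$ uniformly subject to $\mathrm{IP}_m(u,v)=b$, and output $(\mathbf 1[u\in A_i])_i$. Then $\mathrm{OR}_S=1$ exactly when $(u,v)$ is covered. So this is an encoder with false-positive rate at most $1/(10L)$.

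Let $U$ be the distribution of the output when $u$ is uniform. Viewing $\phi$ as a function of $u$, we have
$$\mathbb E_{\mathrm{Enc}(b)}\phi-\mathbb E_U\phi=(-1)^b\hat\phi(v).$$
By Parseval's identity we may take $\kappa_0=2^{1-m/2}$ in Lemma B.4, and we have $\beta\ge0.45$. Thus, on $n=L2^{ah}$ variables, error $0.4$ in fewer than $L$ rounds costs at least $2^{m/2}/(6L)-20$.

Now let the assumed learner use at most $\log^Cn$ rounds at cost at most $n^C$, where $C$ is a positive integer. We may increase $a$ to exceed any constant depending on $C$. Take $L=a^{2C}$. Then $\log n=O_C(a\log a)$, so $\log^Cn<L$. It follows that
$$2^{m/2}\le6L(n^C+20).$$
Hence $m=O_C(a\log a)$, and so $a=\Omega(m/\log m)$. $\blacksquare$

### B.4 Upper Bound

**Proof of Proposition 2.1.** Let $S_1,\dots,S_L$ be the target list. We show by induction that every literal of $S_1\cup\dots\cup S_t$ has been chosen by the end of round $t$.

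Assume this for $t-1$. Then no point of $X_t$ satisfies a literal from the first $t-1$ levels. So any point of $X_t$ that satisfies a literal of $S_t$ has label $\sigma_t$. The query for each unchosen literal of $S_t$ has true value zero, and the literal is chosen.

It follows that every point of $X_{L+1}$ has the default label $\sigma_{L+1}$. Each chosen literal accounts for error at most $2\tau$, and there are at most $2n$ of them. The total error is at most $4n\tau=\epsilon$.

Every query is the probability of an event. Randomized response with $O(\log(nL)/(\alpha\tau)^2)$ fresh users per query estimates all of them to within $\tau$, with probability at least $2/3$. Each user sends one $\alpha$-private bit, and the number of rounds is unchanged. $\blacksquare$
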